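# AN INVARIANCE PRINCIPLE WITHOUT STABILITY IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

Let $X_{n+1}=X_n-a_nZ_n$ be a Robbins–Monro (RM) process in $R^k$, where $Z_n$ has conditional mean $h(X_n)$ and conditional covariance matrix $\Sigma(X_n)$. Put $t_n=a_1+\dots+a_{n-1}$, let $a(t)=a_n$ on $[t_n,t_{n+1})$, and consider the diffusion

$$dY=-h(Y)\,dt+a(t)^{1/2}\Sigma(Y)^{1/2}\,dB,\qquad Y(0)=X_1. \tag{1.1}$$

Suppose that $h$ and $\Sigma$ are bounded with two bounded continuous derivatives, and that $\Sigma$ is uniformly positive definite. Suppose also that the conditional moments of $Z_n$ of some order $q>6$ are bounded, that $a_n\le1$, and that $\log(a_{n+1}/a_n)=O(a_n)$.

We prove that the two processes can be coupled for all time. Outside one event of probability at most $C(\sum a_n^2)^{1/2}$, the difference $X_n-Y(t_n)$ has $L^{q/3}$ norm at most $Ca_n\log(2/a_n)$ for every $n$. No stability is assumed: the equation $\dot x=-h(x)$ may have degenerate zeros, cycles or chaotic solutions. The errors may be discrete.

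If $\sum a_n^2<\infty$, the exceptional probability can be made small by starting at a late index. Consequently, a property of paths that is unaffected by $o(1)$ perturbations holds almost surely for $X_n$ whenever it holds almost surely for the diffusion from every starting time and point.

The condition $\sum a_n^2<\infty$ of Robbins and Monro (1951) is exactly what this conclusion requires. If $\sum a_n^2=\infty$, there is an example in which $X_n$ tends to infinity and $Y$ is recurrent. If $a_n=n^{-\alpha}$ with $0<\alpha\le\frac12$, there is an example in which the asymptotic behavior depends on the third moment of the errors. Section 2 proves the result for a more general recursion, which covers Kiefer–Wolfowitz (KW) processes and some singular covariances. Section 3 contains the counterexamples. Section 4 gives applications, including a non-convergence theorem that uses no hyperbolicity.

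The question comes from the last step of Fabian's (1968) proof of asymptotic normality. He shows that near a stable zero the limit law depends only on the steps, the linear part of the drift and the error covariance. He then computes it for normal errors. We ask when the same reduction is valid for the whole asymptotic behavior of a nonlinear process. Our theorem does not contain his, which needs fewer moments and less smoothness.

The published Gaussian approximations known to us are of two kinds. Those valid for all time assume a stable zero or strong convexity; see Kersting (1977), Ruppert (1982), Zhang (2016), Feng et al. (2020) and Haque et al. (2026). Those valid for general drifts concern a bounded interval of the time $t$; see Li, Tai and E (2019) and Fontaine, De Bortoli and Durmus (2021). The differential equation method (Benaïm (1999)) restricts the possible limit sets but does not by itself decide which of them occur. That has required separate arguments, such as those of Pemantle (1990) and Raimond and Tarrès (2023).

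The proof has two parts. First the errors are replaced by normal vectors one at a time. This is Lindeberg's method, used for martingales by Bolthausen (1982) and Röllin (2018). Here each replacement is a coupling, built from the process of Föllmer (1985), which Eldan, Mikulincer and Zhai (2020) used for sums of independent vectors. The use of dyadic scales goes back to Komlós, Major and Tusnády (1975). Second, a feedback keeps the diffusion near $X_n$ and is afterwards removed by Girsanov's theorem. This device comes from the ergodic theory of Markov processes; see Hairer, Mattingly and Scheutzow (2011) and Butkovsky, Kulik and Scheutzow (2020). Two properties of our coupling allow these parts to be joined: it looks ahead by only one unit of time, and its smooth averages carry no logarithmic loss.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, a prime for transposition, $\partial$ for the Jacobian matrix and $\chi A$ for an indicator. $E_n$ is conditional expectation given $\mathcal F_n$. A *normal sequence* is a sequence of independent standard normal vectors. The symbol $[w]_j$ denotes the largest of the supremum norms of $w$ and its first $j$ derivatives. In Section 2 the constants $C$ depend only on $K,k,d,p$ below. The relation $\xi=\mathcal O_p(x)$ means $\|\xi\|_p\le Cx$, and it holds *on $A$* if it holds for $\xi\chi A$.

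## 2. The result

**2.1. ASSUMPTION.** Let $p\ge2$ and $K\ge1$. The functions $h:R^k\to R^k$ and $\sigma:R^k\to R^{k\times d}$ are of class $C^2$, with $[h]_2,[\sigma]_2\le K$. The $\sigma$-fields $\mathcal F_n$ increase, $X_n,\Phi_n,V_{n-1},T_{n-1}$ are $\mathcal F_n$-measurable, and

$$X_{n+1}=X_n-a_nh(X_n)+\epsilon_na_n^{1/2}\Phi_nV_n+\epsilon_na_nT_n, \tag{2.1.1}$$

$$E_nV_n=0,\qquad E_nV_nV_n'=I,\qquad E_n|V_n|^{3p}\le K, \tag{2.1.2}$$

$$|\Phi_n-\sigma(X_n)|+|T_n|\le Kr_n. \tag{2.1.3}$$

Here $a_n,\epsilon_n,r_n$ are positive numbers. With $x_n$ denoting any one of these three sequences,

$$a_n\le1,\quad a_n^{1/2}\le K\epsilon_n,\quad \epsilon_n\le Kr_n,\quad r_n\le K,\quad |\log(x_{n+1}/x_n)|\le Ka_n. \tag{2.1.4}$$

Let $\phi_u$ be the flow of $\dot x=-h(x)$, and put $H_x(u)=[\partial\phi_u(x)]^{-1}\sigma(\phi_ux)$. For all $x$ in a Borel set $D\subset R^k$,

$$\int_0^1H_x(u)H_x(u)'\,du\ge K^{-1}I. \tag{2.1.5}$$

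The scaling in Fabian's recursion is $a_n=n^{-\alpha}$, $\epsilon_n=n^{-\beta/2}$. For the RM process we take $\epsilon_n=r_n=a_n^{1/2}$.

If $\sigma\sigma'$ is uniformly positive definite, (2.1.5) holds with $D=R^k$ and a suitable $K$. It also holds on any compact set at each point of which the columns of $\sigma$ and their Lie brackets with $h$ span $R^k$. Indeed, these vectors are, up to sign, the columns of $H_x(0)$ and $\dot H_x(0)$.

Put $b_n=\epsilon_na_n^{1/2}$. Let $n(t)=n$ for $t_n\le t<t_{n+1}$, and write $a(t),b(t),\epsilon(t),r(t),X(t),\mathcal F(t)$ for the terms with index $n(t)$. For $t<0$ put $\mathcal F(t)=\mathcal F_1$. Condition (2.1.4) gives $|\log(x_m/x_n)|\le K|t_m-t_n|$. Hence $t_n\to\infty$, and each of $a,b,\epsilon,r$ changes by a bounded factor on time intervals of bounded length. We use this fact without further comment.

**2.2. LEMMA.** *Let $V$ be a random vector in $R^d$ with $EV=0$, $EVV'=I$ and $E|V|^{3p}\le K$. Let $\beta$ be an independent standard Brownian bridge on $[0,1]$, and put*

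$$\eta(s)=sV+\beta(s),\qquad F(s)=\frac{E[V\mid\eta(s)]-\eta(s)}{1-s}.$$

*Then $W(s)=\eta(s)-\int_0^sF$ is a Brownian motion on $[0,1]$, and*

$$\|F(s)\|_p\le Cs(1-s)^{-1/2}. \tag{2.2.1}$$

PROOF. Given $V$, the process $\eta$ is a Brownian motion plus the integral of the drift $(V-\eta(s))/(1-s)$. This drift has $L^p$ norm at most $C(1-s)^{-1/2}$. The process $\eta(u)-(u/s)\eta(s)$, $u\le s$, is independent of $(V,\eta(s))$. Thus $F(s)$ is the conditional expectation of the drift given the past of $\eta$. It follows that $W$ is a continuous martingale in the filtration of $\eta$, and Lévy's characterization applies. We also obtain (2.2.1) for $s\ge\frac12$.

Let $0<s<\frac12$ and $\delta^2=s/(1-s)$. Then $\eta(s)=\delta\xi/(1+\delta^2)$, where $\xi=\delta V+G$ and $G$ is standard normal and independent of $V$. It is enough to prove

$$\|E[V-\delta\xi\mid\xi]\|_p\le C\delta^2. \tag{2.2.2}$$

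Put $\theta(y)=\delta(1+|y|)$. Call a pair $(v,y)$ *good* if $\theta(y)(1+|v|)\le1$.

With $\omega=\delta(1+|V|)(1+|G|)$ we have $\theta(\xi)(1+|V|)\le\omega+\omega^2$. So if $(V,\xi)$ is not good, then $\omega>\frac12$ and

$$|V-\delta\xi|\le(1+|V|)(1+|G|)\le4\delta^2(1+|V|)^3(1+|G|)^3.$$

Such pairs contribute at most $C\delta^2$ to (2.2.2).

Put $\Lambda(v,y)=\exp(\delta v'y-\delta^2|v|^2/2)$. By Bayes' formula, the contribution of the good pairs at $\xi=y$ is

$$\frac{E\,(V-\delta y)\Lambda(V,y)\chi\{(V,y)\text{ is good}\}}{E\Lambda(V,y)}.$$

The denominator is at least $e^{-d/2}$ by Jensen's inequality. The numerator vanishes unless $\theta=\theta(y)\le1$, and in that case $|v-\delta y|\le1+|v|$. For good pairs, $|\Lambda(v,y)-1-\delta v'y|\le C\theta^2|v|^2$. For the other pairs, $|1+\delta v'y|\le2\theta^2(1+|v|)^2$. Since $E(V-\delta y)(1+\delta V'y)=0$, the numerator has norm at most $C\theta^2$. Finally $\|\theta(\xi)^2\|_p\le C\delta^2$, which proves (2.2.2). ∎

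If $w$ is of class $C^1$, possibly random, we define $\int_s^tw\,dR$ over $(s,t]$ by integration by parts. Thus

$$\Big|\int_s^tw\,dR\Big|\le[w]_1\Big(|R(t)-R(s)|+\int_s^t|R(u)-R(s)|\,du\Big). \tag{2.2.3}$$

We shall also take $\mathcal F_n$ to be generated by $X_1$, the $\Phi_j$ with $j\le n$, and the $V_j,T_j$ with $j<n$. This preserves Assumption 2.1.

**2.3. LEMMA.** *The variables in Assumption 2.1 can be defined, with their joint law unchanged, on a space carrying a process $B$ that is a $d$-dimensional Brownian motion with respect to the filtration*

$$\mathcal G(t)=\mathcal F(t-1)\vee\sigma(B(u):u\le t),$$

*and that has the following properties. Put*

$$M(t)=\sum_{t_{j+1}\le t}b_jV_j,\qquad N(t)=\int_0^t\epsilon(u)\,dB(u).$$

*For $0\le s\le t\le s+4$,*

$$\|(M-N)(t)-(M-N)(s)\|_p\le Cb(s)\log(2/a(s)). \tag{2.3.1}$$

*Moreover,*

$$\Big\|\sup_w\Big|\int w\,d(M-N)\Big|\,\Big\|_p\le Cb(s), \tag{2.3.2}$$

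*where $w$ ranges over the $C^2$ functions on $[0,\infty)$ that vanish outside $[s,s+4]$ and have $[w]_2\le1$.*

PROOF. *Step 1: an orthonormal system.* Fix $n$. Let $L=L_n\ge0$ be the largest integer with $t_{n+2^L}\le t_n+1$. Then $C^{-1}\le2^La_n\le C$. For $0\le\ell\le L$ put $I_\ell=\{n,\dots,n+2^\ell-1\}$. We call $I_L$ the *window* of $n$.

Let $\mathcal H_\ell$ be the space of real sequences $(y_j)_{j\ge n}$ that vanish outside $I_\ell$ and equal $b_jw(t_{j+1})$ on $I_\ell$, for some affine function $w$. Let $g_\ell$ be the orthogonal projection on $\mathcal H_\ell$ of the unit vector at the index $n$. In particular $g_0$ is that unit vector. Put $g_{L+1}=0$ and $\lambda_\ell=|g_\ell|^2$. The $n$th coordinate of $g_\ell$ is also $\lambda_\ell$.

If $\ell\le m\le L$ and $y\in\mathcal H_m$, the restriction of $y$ to $I_\ell$ lies in $\mathcal H_\ell$, so that $\langle g_\ell,y\rangle=y_n$. Consequently

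$$\langle g_\ell,g_m\rangle=\lambda_m\qquad(\ell\le m\le L+1). \tag{2.3.3}$$

The $\lambda_\ell$ therefore decrease from $1$ to $0$, and the vectors

$$f_\ell=(\lambda_\ell-\lambda_{\ell+1})^{-1/2}(g_\ell-g_{\ell+1}),\qquad0\le\ell\le L,$$

are orthonormal. Indices with $\lambda_\ell=\lambda_{\ell+1}$ are omitted. All the $f_\ell$ are supported by the window. For $\ell<L$, the vector $f_\ell$ is supported by $I_{\ell+1}$ and orthogonal to $\mathcal H_{\ell+1}$.

We also have

$$\lambda_\ell=\max_{0\ne y\in\mathcal H_\ell}y_n^2/|y|^2\le C2^{-\ell}. \tag{2.3.4}$$

To see this, let $w$ be affine with $w(t_{n+1})=1$. The set of $u\ge0$ with $|w(t_{n+1}+u)|<\frac12$ is empty or has the form $(\tau,3\tau)$. The spacings of the $t_j$ in the window are comparable. Hence $|w(t_{j+1})|\ge\frac12$ for at least $2^\ell/C$ indices $j\in I_\ell$. The $b_j$ are comparable too, and (2.3.4) follows.

*Step 2: replacing one error.* Let $V$ be as in Lemma 2.2, and let $\Gamma=(\Gamma_j)_{j\ge n}$ consist of $\Gamma_n=V$ followed by an independent normal sequence. By (2.3.3), the vectors $\langle g_\ell,\Gamma\rangle-\lambda_\ell V$ are jointly normal with covariances $(\lambda_\ell\wedge\lambda_m-\lambda_\ell\lambda_m)I$. They are therefore distributed as the values of a Brownian bridge at the points $\lambda_\ell$. Complete them to a bridge $\beta$, using an independent auxiliary random element $\omega_n$. In the notation of Lemma 2.2, $\langle g_\ell,\Gamma\rangle=\eta(\lambda_\ell)$. Define

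$$\zeta_\ell=(\lambda_\ell-\lambda_{\ell+1})^{-1/2}\int_{\lambda_{\ell+1}}^{\lambda_\ell}F(s)\,ds,\qquad \Gamma^*=\Gamma-\sum_\ell f_\ell\zeta_\ell. \tag{2.3.5}$$

The coordinates $\langle f_\ell,\Gamma^*\rangle$ are normalized increments of $W$ over disjoint intervals. The component of $\Gamma$ orthogonal to all the $f_\ell$ is unchanged. It does not involve $V$, since $g_0$ is in the span of the $f_\ell$. It is standard normal on that orthogonal complement and independent of $(V,\beta)$. Thus $\Gamma^*$ is a normal sequence.

By (2.2.1), treating the cases $\lambda_\ell\le\frac12$ and $\lambda_\ell>\frac12$ separately,

$$\|\zeta_\ell\|_p\le C\lambda_\ell^{3/2}\le C2^{-3\ell/2}. \tag{2.3.6}$$

The transformation (2.3.5) reads and changes only coordinates in the window. By Bayes' formula it depends measurably on the law of $V$.

*Step 3: replacing all errors.* Fix $m$. Take a normal sequence $G^m=(G^m_j)_{j\ge m}$ and auxiliary elements $\omega_1,\dots,\omega_{m-1}$, all independent of each other and of $\mathcal F_m$. For $n=m-1,\dots,1$, obtain $G^n$ by applying (2.3.5) to $(V_n,G^{n+1})$, using the conditional law of $V_n$ given $\mathcal F_n$.

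By downward induction, $G^n$ is a normal sequence independent of $\mathcal F_n$ and $\omega_1,\dots,\omega_{n-1}$ jointly. The joint law of the generators of $\mathcal F_n$, of $\omega_1,\dots,\omega_{n-1}$ and of $G^1,\dots,G^n$ is therefore the same for every $m\ge n$. Kolmogorov's extension theorem gives a space carrying all these variables at once. With $G_j=G^1_j$, and with the dependence on $n$ displayed,

$$V_j-G_j=\sum_{n\le j}\sum_{\ell\le L_n}f_{n\ell}(j)\zeta_{n\ell}. \tag{2.3.7}$$

Define $B$ by $B(0)=0$ and $B(t_{j+1})-B(t_j)=a_j^{1/2}G_j$, interpolating with independent Brownian bridges. It is independent of $\mathcal F_1$.

Let $s\ge0$, $n=n(s)$ and $j=n(s+1)$. The windows of $1,\dots,n-1$ contain only indices less than $j$. Hence $G_i=G^n_i$ for $i\ge j$. The $G_i$ with $i<j$ are determined by $\mathcal F_n$, by $\omega_1,\dots,\omega_{n-1}$ and by the $G^n_i$ with $i<j$. The increments of $B$ after $t_j$ are thus independent of $\mathcal F_n\vee\sigma(B(u):u\le t_j)$. Since $t_j\le s+1$, the increments after $s+1$ are independent of $\mathcal G(s+1)$. So $B$ is a $\mathcal G$-Brownian motion.

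*Step 4: the estimates.* Write $a=a(s)$, $b=b(s)$ and $\bar N(t)=N(t_{n(t)})$. On $[s,s+4]$ we have $N-\bar N=\mathcal O_p(b)$. By (2.2.3) we may therefore replace $N$ by $\bar N$ in both assertions. By (2.3.7),

$$\int w\,d(M-\bar N)=\sum_{n,\ell}c_{n\ell}\zeta_{n\ell},\qquad c_{n\ell}=\sum_jf_{n\ell}(j)\,b_jw(t_{j+1}).$$

For $w$ vanishing outside $[s,s+4]$, at most $C/a$ indices $n$ contribute. If $|w|\le1$, then $|c_{n\ell}|\le Cb2^{\ell/2}$. By (2.3.6), each term with $\ell=L_n$ is $\mathcal O_p(ba)$, and their sum is $\mathcal O_p(b)$.

For (2.3.1) take $w=\chi(s,t]$. If $\ell<L_n$, then $c_{n\ell}=0$ whenever $w(t_{j+1})$ is constant for $n\le j<n+2^{\ell+1}$. This leaves at most $2^{\ell+2}$ indices $n$ for each $\ell$. Each $\ell$ thus contributes $\mathcal O_p(b)$, and there are at most $C\log(2/a)$ values of $\ell$.

For (2.3.2) and $\ell<L_n$, subtract from $w$ its tangent line at $t_{n+1}$. This does not change $c_{n\ell}$, and it gives $|c_{n\ell}|\le Cb2^{\ell/2}(2^\ell a)^2$ uniformly in $w$. Hence

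$$\sum_{\ell<L_n}\sup_w|c_{n\ell}|\,\|\zeta_{n\ell}\|_p\le Cba^2\sum_{\ell<L_n}2^\ell\le Cba.$$

Summation over $n$ completes the proof. ∎

**2.4. THEOREM.** *Let Assumption 2.1 hold, let $1\le m\le\infty$, and put*

$$\Theta=r_1^2+\sum_{n<m}a_nr_n^2,\qquad \delta_n=\epsilon_n\big(r_n+a_n^{1/2}\log(2/a_n)\big).$$

*The sequence $X_n$ can be defined, with its law unchanged, on a space carrying an event $A$ and a process $Y$ with the following properties. The process $Y$ has $Y(0)=X_1$ and is distributed as a solution of*

$$dY=-h(Y)\,dt+\epsilon(t)\sigma(Y)\,dB. \tag{2.4.1}$$

*The event $A$ has $P(A)\ge1-C\Theta^{1/2}$. For every integer $n\le m$,*

$$\big\|(X_n-Y(t_n))\,\chi A\,\chi\{X_1,\dots,X_n\in D\}\big\|_p\le C\delta_n. \tag{2.4.2}$$

PROOF. We start on the space of Lemma 2.3 and divide time into periods of length three. In the first unit of a period the discrepancy is measured. In the second we wait for it to become $\mathcal G$-measurable. In the third it is corrected.

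*Step 1: the feedback.* Fix a smooth probability density $\psi$ with compact support in $(0,1)$, and let $\Psi$ be its distribution function. The function $\kappa(u)=\Psi(u)-\Psi(u-3)$ is smooth, is supported in $(0,4)$, and equals $1$ on $[1,3]$. Put

$$S_x(u)=\partial\phi_3(x)H_x(u),\qquad Q_x=\int_2^3S_x(u)S_x(u)'\,du.$$

For $|u|\le4$ the first two derivatives of $\phi_u$ are bounded by $C$. On $[0,4]$ we have

$$[H_x]_2+[S_x]_2\le C,\qquad [H_x-H_y]_1+[S_x-S_y]_1\le C|x-y|. \tag{2.4.3}$$

These bounds follow from $[h]_2,[\sigma]_2\le K$, because the $j$th column of $\dot H_x(u)$ is $[\partial\phi_u(x)]^{-1}(\partial h\,\sigma_j-\partial\sigma_j\,h)(\phi_ux)$, where $\sigma_j$ is the $j$th column of $\sigma$.

For $y=\phi_2x$ we have $S_x(2+u)=\partial\phi_1(y)H_y(u)$. Thus (2.1.5) gives $|Q_x^{-1}|\le C$ whenever $\phi_2x\in D$. Accordingly, the reference point for period $i$ will be

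$$x_i=\phi_{-2}X(3i+2).$$

This point is only $\mathcal G(3i+3)$-measurable. The feedback will instead use $X(3i)$, together with a test of the matrix $Q_{X(3i)}$. Since $Q_x$ is Lipschitz in $x$, there are constants $C_0,c_0>0$, depending only on $K,k,d$, such that

$$X(3i+2)\in D,\quad |X(3i)-x_i|\le c_0\quad\Longrightarrow\quad Q_{X(3i)}\ge C_0^{-1}I. \tag{2.4.4}$$

For a process $Z$ and $i=0,1,\dots$ put

$$\hat Z_i=\int_0^1\psi(u)\,\phi_{-u}Z(3i+u)\,du.$$

We construct, period by period, the solution of

$$dU=-h(U)\,dt+\sigma(U)(dN+v\,dt),\qquad U(0)=X_1.$$

Let $\Delta_i=\hat X_i-\hat U_i$. Starting with the whole space as $A_{-1}$, define

$$A_i^\circ=A_{i-1}\cap\{|\Delta_i|\le\epsilon(3i)\},\qquad A_i=A_i^\circ\cap\{Q_{X(3i)}\ge C_0^{-1}I\}.$$

For $3i\le t_m$, on the event $A_i$, put

$$v(3i+u)=S_x(u)'Q_x^{-1}(\phi_3\hat X_i-\phi_3\hat U_i),\qquad x=X(3i),\quad 2\le u<3.$$

In all other cases put $v=0$. Both $A_i$ and this expression are $\mathcal G(3i+2)$-measurable. Hence $v$ and $U$ are adapted to $\mathcal G$. During period $i$,

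$$|v|\le C|\Delta_i|\chi A_i\le C\epsilon(3i). \tag{2.4.5}$$

*Step 2: expansions within a period.* Fix $s=3i\le t_m$, and write $a,b,\epsilon,r$ for the values at $s$. By (2.1.4), $a+b+\epsilon^2\le C\epsilon r\le C\epsilon$. Let $(Z,R)$ denote either $(X,M)$ or $(U,N+\int v\,dt)$, and put $z=Z(s)$. Below, $0\le u\le4$ and $dR$ stands for $dR(s+\tau)$. We treat the two cases separately, each in its own filtration.

The quantity

$$Z(s+u)-z+\int_0^uh(Z(s+\tau))\,d\tau \tag{2.4.6}$$

equals $\sum b_j\Phi_jV_j+O(\epsilon r)$ in the first case, the sum being over $s<t_{j+1}\le s+u$. In the second case it equals $\int_0^u\sigma(U(s+\tau))\,dR$.

For martingale differences and $q\ge2$, Burkholder's inequality gives $\|\sum\xi_j\|_q^2\le C_q\sum\|\xi_j\|_q^2$. Using this, its analogue for Itô integrals, (2.4.5) and Gronwall's lemma, we get

$$R(s+u)-R(s)=\mathcal O_{2p}(\epsilon),\qquad e(u):=Z(s+u)-\phi_uz=\mathcal O_{2p}(\epsilon). \tag{2.4.7}$$

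In the first case it follows that $(\Phi_j-\sigma(\phi_{t_{j+1}-s}z))V_j=\mathcal O_p(r)$, and these are martingale differences. In the second, $\sigma(U(s+\tau))-\sigma(\phi_\tau z)=\mathcal O_{2p}(\epsilon)$. A second use of the same inequalities shows that in both cases (2.4.6) equals $\int_0^u\sigma(\phi_\tau z)\,dR+\mathcal O_p(\epsilon r)$. Expanding $h$, we obtain

$$e(u)=-\int_0^u\partial h(\phi_\tau z)e(\tau)\,d\tau+\int_0^u\sigma(\phi_\tau z)\,dR+\mathcal O_p(\epsilon r).$$

Without the remainder, this equation has the solution $\partial\phi_u(z)\int_0^uH_z\,dR$. Gronwall's lemma and Taylor's formula for $\phi_{-u}$ now yield

$$\phi_{-u}Z(s+u)=z+\int_0^uH_z\,dR+\mathcal O_p(\epsilon r). \tag{2.4.8}$$

Averaging with the weight $\psi$ gives

$$\hat Z_i=z+\int_0^4(1-\Psi)H_z\,dR+\mathcal O_p(\epsilon r). \tag{2.4.9}$$

By (2.4.7), the left sides of (2.4.8) and (2.4.9) are $z+\mathcal O_{2p}(\epsilon)$. We may therefore apply $\phi_3$ to both and linearize at $z$, with error $\mathcal O_p(\epsilon^2)$. Average the first result with the weight $\psi(u-3)$ and subtract the second. This gives

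$$\hat Z_{i+1}=\phi_3\hat Z_i+\int_0^4\kappa S_z\,dR+\mathcal O_p(\epsilon r). \tag{2.4.10}$$

*Step 3: the discrepancy.* Put $x=X(s)$. On $A_i^\circ$,

$$|x-U(s)|\le|x-\hat X_i|+|\Delta_i|+|\hat U_i-U(s)|=\mathcal O_{2p}(\epsilon).$$

By (2.2.3), (2.4.3), (2.4.7) and Hölder's inequality, relations (2.4.8)–(2.4.10) for $U$ remain true on $A_i^\circ$ with $H_x,S_x$ in place of $H_z,S_z$.

On $A_i$, the definition of $v$ gives $\int_0^4\kappa(u)S_x(u)v(s+u)\,du=\phi_3\hat X_i-\phi_3\hat U_i$. Subtracting the two cases of (2.4.10), we find that on $A_i$

$$\Delta_{i+1}=\int_0^4\kappa S_x\,d(M-N)+\mathcal O_p(\epsilon r).$$

The previous discrepancy has cancelled. The integral is $\mathcal O_p(b)$ by (2.3.2), applied to each entry of $\kappa S_x$; the supremum in (2.3.2) allows $x$ to be random. Similarly, (2.4.9) and (2.3.2) with $s=0$ bound $\Delta_0$. Altogether,

$$\|\Delta_i\chi A_{i-1}\|_p\le C\epsilon(3i)r(3i)\qquad(3i\le t_m). \tag{2.4.11}$$

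Next subtract (2.4.9) from (2.4.8) and compare the two cases. On $A_i^\circ$, using (2.4.5) and (2.4.11) for $\Delta_i$ and for the terms containing $v$,

$$\phi_{-u}X(s+u)-\phi_{-u}U(s+u)=\int_0^uH_x\,d(M-N)-\int_0^4(1-\Psi)H_x\,d(M-N)+\mathcal O_p(\epsilon r).$$

By (2.2.3) and (2.3.1), both integrals are $\mathcal O_p(b\log(2/a))$. Hence

$$\|(X_n-U(t_n))\chi A_i^\circ\|_p\le C\delta_n\qquad(3i\le t_n<3i+3). \tag{2.4.12}$$

Let $A^*$ be the event that, for every $i$ with $3i\le t_m$, we have $|X(3i)-x_i|\le c_0$ and $A_{i-1}\setminus A_i^\circ$ does not occur. By (2.4.7), $X(3i)-x_i=\mathcal O_{2p}(\epsilon(3i))$. Chebyshev's inequality and (2.4.11) therefore give

$$1-P(A^*)\le C\sum_{3i\le t_m}r(3i)^2\le C\Theta.$$

Suppose $n\le m$ and $3i\le t_n<3i+3$. On $A^*\cap\{X_1,\dots,X_n\in D\}$ we have $X(3j+2)\in D$ for all $j<i$. By (2.4.4) and induction, this event is contained in $A_i^\circ$. Thus (2.4.2) holds with $U,A^*$ in place of $Y,A$.

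*Step 4: removing the feedback.* By (2.4.5), $v(t)/\epsilon(t)$ is bounded. For $T<\infty$, define a probability measure $P_T$ on $\mathcal G(T)$ by

$$\frac{dP_T}{dP}=\exp\Big(-\int_0^T\frac{v'}{\epsilon}\,dB-\frac12\int_0^T\frac{|v|^2}{\epsilon^2}\,dt\Big).$$

By Girsanov's theorem, under $P_T$ the process $U$ has on $[0,T]$ the law of a solution of (2.4.1), with the same initial distribution. The relative entropy of $P$ with respect to $P_T$ is

$$\frac12E\int_0^T\frac{|v|^2}{\epsilon^2}\,dt\le C\sum_{3i\le t_m}r(3i)^2\le C\Theta,$$

by (2.4.5) and (2.4.11). Apply Pinsker's inequality and let $T\to\infty$. The law of the whole path of $U$ is then within $C\Theta^{1/2}$, in total variation, of the law of the solution.

A maximal coupling, carried out conditionally on $X_1$ on an enlarged space, gives a process $Y$ with the latter law such that $Y(0)=X_1$ and $P\{Y\ne U\}\le C\Theta^{1/2}$. Take $A=A^*\cap\{Y=U\}$. Since $\min(1,\Theta)\le\Theta^{1/2}$, the theorem follows. ∎

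For an RM process with constant step $a$, we have $\Theta\le a+ma^2$. As $a\to0$, the approximation therefore lasts for $o(a^{-2})$ steps, that is, up to times $t=o(1/a)$. A direct use of Gronwall's lemma reaches only times of order $\log(1/a)$.

Given positive numbers $\rho_n$, call a Borel set $\mathcal E$ of sequences in $R^k$ *$\rho$-asymptotic* if $(x_n)\in\mathcal E$ and $y_n-x_n=o(\rho_n)$ imply $(y_n)\in\mathcal E$. Membership in such a set is unaffected by finitely many terms. Let $\pi_m(x,\mathcal E)$ be the probability that $(Y(t_n))\in\mathcal E$ when (2.4.1) is started from $x$ at time $t_m$.

**2.5. COROLLARY.** *Let Assumption 2.1 hold. Suppose that $\sum a_nr_n^2<\infty$ and $\sum(\delta_n/\rho_n)^p<\infty$, and let $\mathcal E$ be $\rho$-asymptotic.*

*(i) If $\pi_m(x,\mathcal E)=0$ for all $m$ and all $x\in D$, then*

$$P\{(X_n)\in\mathcal E,\ X_n\in D\text{ for all large }n\}=0.$$

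*(ii) If $D=R^k$, then for every $m$, almost surely,*

$$\big|P\{(X_n)\in\mathcal E\mid\mathcal F_m\}-\pi_m(X_m,\mathcal E)\big|\le C\Big(\sum_{n\ge m}a_nr_n^2\Big)^{1/2}. \tag{2.5.1}$$

*(iii) If $D=R^k$ and $\pi_m(x,\mathcal E)>0$ for some $m$ and $x$, there are points $y_m$ with the following property. For processes satisfying Assumption 2.1 from the index $m$ on, with $X_m=y_m$, the probability of $\mathcal E$ tends to one as $m\to\infty$.*

PROOF. Put $\Theta_m=\sum_{n\ge m}a_nr_n^2$, and note that $r_m^2\le C\Theta_m$. Let $G\in\mathcal F_m$ have positive probability. Apply Theorem 2.4, with infinite horizon, to $(X_n)_{n\ge m}$ under $P(\cdot\mid G)$.

Let $\Omega_m=\{X_n\in D\text{ for all }n\ge m\}$. On $A\cap\Omega_m$ the series $\sum|X_n-Y(t_n)|^p\rho_n^{-p}$ converges almost surely. There the two sequences belong to $\mathcal E$ together. Since $G$ was arbitrary,

$$P(\{(X_n)\in\mathcal E\}\cap\Omega_m\mid\mathcal F_m)\le\pi_m(X_m,\mathcal E)+C\Theta_m^{1/2}.$$

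The left side vanishes if $X_m\notin D$. Taking expectations and letting $m\to\infty$ proves (i). Applying the inequality to $\mathcal E$ and to its complement proves (ii).

By the Markov property and Lévy's zero-one law, $\pi_n(Y(t_n),\mathcal E)\to1$ almost surely on $\{(Y(t_n))\in\mathcal E\}$. Under the hypothesis of (iii) we thus have $\sup_x\pi_n(x,\mathcal E)\to1$, and (iii) follows from (ii). ∎

For the RM process, $\sum a_nr_n^2=\sum a_n^2$. If this sum is finite, we may take $\rho_n=a_n^\gamma$ with any $\gamma<1-2/p$. More than six conditional moments thus cover all properties unaffected by $o(1)$ perturbations. More than twelve cover properties on the scale $a_n^{1/2}$ of asymptotic normality.

## 3. The condition on the steps

In this section the recursion is

$$X_{n+1}=X_n-a_nh(X_n)+a_nV_n,\qquad X_1=0,$$

in the plane. The $V_n$ are bounded, independent and identically distributed, with mean zero and covariance $I$. The function $h$ is smooth, with $[h]_2<\infty$.

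**3.1. THEOREM.** *Let $h(x)=(1+|x|^2)^{-1/2}(x^{(2)},-x^{(1)})'$, and let the coordinates of $V_n$ be independent fair signs. Suppose that $0<a_n\le1$ and $\sum a_n^2=\infty$. Then $|X_n|\to\infty$ almost surely. On the other hand, the solution of (1.1) with $\Sigma=I$, from any starting time and point, has $\liminf|Y(t_n)|\le2$ almost surely.*

PROOF. Since $x'h(x)=0$, Itô's formula shows that $|Y|$ is a two-dimensional Bessel process run with the clock $\int a(t)\,dt$. This clock tends to infinity and advances by $a_n^2\le1$ between $t_n$ and $t_{n+1}$. By recurrence, the Bessel process stays below $2$ during arbitrarily late intervals of length one. This proves the assertion about $Y$.

For $X_n$ we use the method of Lamperti (1960). With $R_n=|X_n|^2$,

$$R_{n+1}-R_n=2a_nX_n'V_n+a_n^2|V_n-h(X_n)|^2.$$

The conditional mean of this increment is $a_n^2(2+|h(X_n)|^2)\ge2a_n^2$. If $\tau$ is the exit time of $X_n$ from a ball, optional stopping gives $E\sum_{n<\tau}a_n^2<\infty$. Thus $\tau$ is finite, and $\limsup R_n=\infty$.

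For large $R_n$, the increment is $O(a_nR_n^{1/2})$. Its conditional mean is $a_n^2(3+O(R_n^{-1}))$, and its conditional second moment is $a_n^2(4R_n+O(R_n^{1/2}))$. Taylor's formula gives

$$E_nR_{n+1}^{-1/4}-R_n^{-1/4}=a_n^2R_n^{-5/4}\big(-\tfrac18+O(R_n^{-1/2})\big).$$

Hence $\min(R_n^{-1/4},c)$ is a nonnegative supermartingale for a small enough $c>0$. It converges, and its lower limit is zero. Therefore $R_n\to\infty$. ∎

This example exploits the discretization of the drift, so one might hope to repair it by modifying the diffusion. For steps $n^{-\alpha}$, the next theorem excludes every approximation that depends on the errors only through their first two moments. Its last step is the singular case of Kakutani's (1948) dichotomy for independent signs.

**3.2. THEOREM.** *There are a function $h$ and two error distributions, of the kind specified at the beginning of this section, with the following property. Let $a_n=n^{-\alpha}$ with $0<\alpha\le\frac12$. However the two resulting processes $X_n$ and $X_n^*$ are defined on one space,*

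$$P\{X_n-X_n^*\to0\}=0.$$

PROOF. *Step 1: the example.* Divide $[0,\infty)$ into consecutive intervals $J_2^-,J_2^+,J_3^-,J_3^+,\dots$, where $J_j^-$ has length $10^4\log j$ and $J_j^+$ has length $100\log j$. Choose a smooth function $\lambda$ with $[\lambda]_2<\infty$, taking values in $[-1,0]$ on $J_j^-$ and in $[0,1]$ on $J_j^+$. Require that $|\lambda|=1$ at the points of these intervals at distance at least one from their endpoints. Let $\theta$ be smooth, odd and nondecreasing, with $\theta(z)=z$ on $[-1,1]$, $|\theta|\le2$ and $[\theta]_2<\infty$.

Write $X_n=(S_n,Z_n)'$ and $V_n=(U_n,W_n)'$, and take the recursion

$$S_{n+1}=S_n+a_n(2+U_n),\qquad Z_{n+1}=Z_n+a_n\lambda(S_n)\theta(Z_n)+a_nW_n.$$

The $U_n$ are fair signs, independent of the $W_n$. The $W_n$ are bounded and standardized, and have a density of bounded variation. For the first distribution this density is symmetric. For the second, $\mu=EW_n^3<0$.

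We argue conditionally on $(U_n)$. In the time $t$, the coordinate $S$ has speed between $1$ and $3$. The indices with $S_n\in J_j^-$ form the *contracting phase* of cycle $j$, and those with $S_n\in J_j^+$ form its *expanding phase*. Let $n_j$ be the first index after the cycle. During the cycle, $a_n$ is of the exact order

$$\alpha_j=(j\log j)^{-\alpha/(1-\alpha)}\ge(j\log j)^{-1}.$$

Within each cycle, let $\tilde Z$ start from $0$ and follow $\tilde Z_{n+1}=(1+a_n\lambda(S_n))\tilde Z_n+a_nW_n$. Its terminal values $\xi_j=\sum w_nW_n$ are independent, and the weights $w_n$ are positive for large $j$. Let $t^*$ and $w^*$ be the time and the weight at the first index of the expanding phase. The product formula for the weights gives, for large $j$,

$$w_n\le Cw^*e^{-|t_n-t^*|/2},\qquad w_n\ge cw^*\ \text{ if }|t_n-t^*|\le1,\qquad w^*\ge j^2. \tag{3.2.1}$$

The density of $\xi_j$ is at most $C/w^*$. By the Borel–Cantelli lemma, $|\xi_j|>2$ for all large $j$.

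*Step 2: reduction to the linear recursion.* We show that almost surely, for all large $j$,

$$|Z_{n_j}|\ge\tfrac12,\qquad \operatorname{sgn}Z_{n_j}=\operatorname{sgn}\xi_j. \tag{3.2.2}$$

Cycle $j$ has $O(\alpha_j^{-1}\log j)$ indices. By Hoeffding's inequality and the Borel–Cantelli lemma, for large $j$ every sum of consecutive terms $a_nW_n$ in the cycle is at most $\frac1{10}$ in absolute value. The same bound holds for single steps of $Z$. Two facts follow, for both $Z$ and $\tilde Z$:

- Once the absolute value is at most $\frac14$ in the contracting phase, it stays below $\frac12$ to the end of that phase.
- Once it is at least $\frac34$ in the expanding phase, it stays above $\frac12$, and the sign is unchanged, up to the index $n_j$.

The expanding phase increases $|Z|$ by at most $200\log j+1$. Suppose that $Z$ does not enter $[-\frac14,\frac14]$ while $S$ crosses the first half of $J_j^-$. Then $|Z|$ decreases by at least $400\log j$ during that crossing, and so by at least one over the whole cycle. This cannot happen in every late cycle. Once an entrance does occur, the next cycle starts with $|Z|\le200\log j+2$, and an entrance occurs again. It therefore occurs in all late cycles.

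After the entrance, $Z-\tilde Z$ follows the homogeneous linear recursion as long as $|Z|\le1$. It is multiplied by at most $Cj^{-1600}$ in the second half of $J_j^-$, and by at most $Cj^{100}$ in $J_j^+$. Hence $|Z-\tilde Z|\le\frac14$ in the expanding phase, up to and including the first index at which $|Z|>1$. Such an index occurs no later than $n_j$, because $|\xi_j|>2$. The second fact above now gives (3.2.2).

*Step 3: the bias of the signs.* Put $v_n=w_n/(\sum w_i^2)^{1/2}$ and $\gamma_j=\sum v_n^3$. By (3.2.1), $\max v_n$ and $\gamma_j$ are of the exact order $\alpha_j^{1/2}$, and at least $c/\alpha_j$ of the $v_n$ exceed $c\alpha_j^{1/2}$.

The characteristic function $\varphi$ of $W_n$ satisfies $|\varphi(u)|\le(1+cu^2)^{-1/2}$. Its principal argument is at most $C|u|^3$ in absolute value. For $\varphi_j(u)=\prod\varphi(v_nu)$ and large $j$, it follows that

$$|\operatorname{Im}\varphi_j(u)|\le C\gamma_j|u|^3(1+c\alpha_ju^2)^{-c/\alpha_j}\le C\gamma_j|u|^3(1+u^2)^{-2}.$$

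For the second distribution and fixed $u$, we have $\gamma_j^{-1}\operatorname{Im}\varphi_j(u)\to-\frac16\mu u^3e^{-u^2/2}$. The inversion formula and dominated convergence give

$$\gamma_j^{-1}E\operatorname{sgn}\xi_j=\frac{2}{\pi\gamma_j}\int_0^\infty\frac{\operatorname{Im}\varphi_j(u)}{u}\,du\longrightarrow-\frac{\mu}{3\sqrt{2\pi}}>0.$$

So, with $\omega_j=(j\log j)^{-1/2}$, we have $E\operatorname{sgn}\xi_j\ge c\omega_j$ for large $j$. For the first distribution this expectation is zero.

Since $\sum\omega_j^2=\infty$, Kolmogorov's strong law and (3.2.2) show that

$$\sum_{j\le m}\omega_j\operatorname{sgn}Z_{n_j}\Big/\sum_{j\le m}\omega_j^2$$

tends to zero almost surely for the first distribution. For the second, it has a positive lower limit almost surely.

On the event $\{X_n-X_n^*\to0\}$ we have $t_{n_j}-t_{n_j^*}\to0$, because $S$ has speed at least one. The speed of $Z$ is bounded, so $Z_{n_j}-Z^*_{n_j^*}\to0$. By (3.2.2) the two sequences of signs then agree eventually. The event therefore has probability zero. ∎

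## 4. Examples of application

For the RM process the global bounds of Section 2 can be replaced by local ones.

**4.1. ASSUMPTION.** The functions $h$ and $\Sigma$ are of class $C^2$ on an open set $O\subset R^k$, and $\Sigma$ is positive definite there. The process satisfies $X_{n+1}=X_n-a_nZ_n$, with $X_n$ and $Z_{n-1}$ measurable with respect to $\mathcal F_n$. For some $q>6$ and $K$, on the event $\{X_n\in O\}$,

$$E_nZ_n=h(X_n),\qquad \operatorname{Cov}(Z_n\mid\mathcal F_n)=\Sigma(X_n),\qquad E_n|Z_n|^q\le K.$$

The steps satisfy $0<a_n\le1$, $|\log(a_{n+1}/a_n)|\le Ka_n$ and $\sum a_n^2<\infty$.

Let $O_1\subset O$ be compact. Choose $C^2$ functions $\bar h,\bar\sigma$ on $R^k$ that agree with $h,\Sigma^{1/2}$ on $O_1$, with $[\bar h]_2,[\bar\sigma]_2<\infty$ and $\bar\sigma\bar\sigma'$ uniformly positive definite. Let $\pi_m$ refer to (2.4.1) with these coefficients and $\epsilon=a^{1/2}$.

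**4.2. THEOREM.** *Let Assumption 4.1 hold, and let $\mathcal E$ be $\rho$-asymptotic for $\rho_n=a_n^\gamma$, where $0\le\gamma<1-6/q$. If $\pi_m(x,\mathcal E)=0$ for all $m$ and $x$, then*

$$P\{(X_n)\in\mathcal E,\ X_n\in O_1\text{ for all large }n\}=0.$$

PROOF. Fix $m$, and let $\tau$ be the first $n\ge m$ with $X_n\notin O_1$. For $m\le n<\tau$ put $V_n=\Sigma(X_n)^{-1/2}(h(X_n)-Z_n)$. For $n\ge\tau$ take $V_n$ from an independent normal sequence. Define

$$\bar X_m=X_m,\qquad \bar X_{n+1}=\bar X_n-a_n\bar h(\bar X_n)+a_n\bar\sigma(\bar X_n)V_n.$$

This process satisfies Assumption 2.1 with $p=q/3$ and $D=R^k$, and it equals $X_n$ on $\{\tau=\infty\}$. By Corollary 2.5(i), it belongs to $\mathcal E$ with probability zero. Take the union over $m$. ∎

The theorem makes tools such as transition densities and flows of diffeomorphisms available for processes that have neither. We illustrate this by a criterion of Bendixson–Dulac type.

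The non-convergence theorems of Pemantle (1990), Benaïm (1999), Raimond and Tarrès (2023) and Qiu et al. (2026) use an unstable direction, or a drift that does not point toward the trap. The criterion below requires only that the flow not contract some smooth volume. It applies, for instance, to every divergence-free field, however degenerate its zeros.

**4.3. THEOREM.** *Let Assumption 4.1 hold, and let $\Lambda\subset O$ be a fixed compact set of Lebesgue measure zero. Suppose that $\operatorname{div}(gh)\le0$ in a neighborhood of $\Lambda$, for some positive $C^2$ function $g$. Then*

$$P\{\operatorname{dist}(X_n,\Lambda)\to0\}=0.$$

PROOF. Let $O_1$ be a small compact neighborhood of $\Lambda$. Modify $g$ outside $O_1$ so that $[\log g]_2<\infty$ on $R^k$. Let $\mathcal E$ be the set of sequences whose distance from $\Lambda$ tends to zero. By Theorem 4.2 with $\gamma=0$, it suffices to show that $\pi_m(x,\mathcal E)=0$ for all $m$ and $x$.

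The solutions $Y^x(t)$ with $Y^x(t_m)=x$ form a flow of $C^1$ diffeomorphisms (Kunita (1990), Section 4.6). Let $J^x(t)$ be its Jacobian determinant. By Itô's formula,

$$d\log[g(Y^x)J^x]=-\frac{\operatorname{div}(g\bar h)}{g}(Y^x)\,dt+a(t)^{1/2}\xi_1(t)'\,dB+a(t)\xi_2(t)\,dt,$$

with bounded adapted $\xi_1,\xi_2$. The integrals of the last two terms converge, since $\int a(t)\,dt\le\sum a_n^2<\infty$. For the same reason the martingale part of $Y^x$ converges, so the oscillation of $Y^x$ on $[t_n,t_{n+1}]$ tends to zero.

Thus, almost surely on $\{(Y^x(t_n))\in\mathcal E\}$, the first term on the right is eventually nonnegative, and $\inf_tJ^x(t)>0$. By Fubini's theorem, for almost every Brownian path this implication holds for almost all $x$.

Fix such a path, and suppose that the points $x$ with $(Y^x(t_n))\in\mathcal E$ form a set of positive measure. By Egorov's theorem, there is a subset $G$ of positive measure on which the convergence to $\Lambda$ is uniform and $\inf_tJ^x(t)\ge c>0$. The images of $G$ at the times $t_n$ have measure bounded away from zero. Yet they lie in neighborhoods of $\Lambda$ whose measure tends to zero. This is a contradiction.

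Hence, for every $m$, $\pi_m(x,\mathcal E)=0$ for almost all $x$. By uniform ellipticity $Y^x(t_{m+1})$ has a density. Therefore $\pi_m(x,\mathcal E)=E\,\pi_{m+1}(Y^x(t_{m+1}),\mathcal E)=0$ for every $x$. ∎

The last example is the KW process. For a sufficiently smooth function $f$, the bias condition below holds with $s=2$ for central differences, and with larger even $s$ for the differences of Fabian (1967).

**4.4. THEOREM.** *Let $h=\nabla f$ be of class $C^2$, with $[h]_2<\infty$. Let $X_{n+1}=X_n-a_nZ_n$, with $X_n$ and $Z_{n-1}$ measurable with respect to $\mathcal F_n$. Suppose that $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, where $a,c,s>0$, $\alpha\le1$ and*

$$\frac1{2s+2}<\gamma<\alpha-\frac12.$$

*Suppose that $|E_nZ_n-h(X_n)|\le Kc_n^s$. Suppose also that $c_n(Z_n-E_nZ_n)$ has a constant positive definite conditional covariance $\Sigma$ and bounded conditional moments of every order.*

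*Put $\epsilon_n=a_n^{1/2}/c_n$ and $\sigma=\Sigma^{1/2}$ in (2.4.1). Then there is a constant $C$ such that, for all large $m$ and every $\epsilon$-asymptotic set $\mathcal E$, almost surely,*

$$\big|P\{(X_n)\in\mathcal E\mid\mathcal F_m\}-\pi_m(X_m,\mathcal E)\big|\le C\Big(\sum_{n\ge m}\big(a_n^2c_n^{-2}+c_n^{2s+2}\big)\Big)^{1/2}.$$

*The right side tends to zero as $m\to\infty$.*

PROOF. Take

$$V_n=-c_n\Sigma^{-1/2}(Z_n-E_nZ_n),\qquad \Phi_n=\sigma,\qquad T_n=\epsilon_n^{-1}(h(X_n)-E_nZ_n),$$

and $r_n=\epsilon_n+c_n^s/\epsilon_n$. The conditions on $\gamma$ make both terms of $r_n$ multiples of negative powers of $n$. Since $\alpha\le1$, Assumption 2.1 holds from some index on, with $D=R^k$, for any $p$ and a suitable $K$.

We have $a_nr_n^2\le2(a_n^2c_n^{-2}+c_n^{2s+2})$, which is summable. Finally, $\delta_n/\epsilon_n$ is bounded by a multiple of a negative power of $n$, so $\sum(\delta_n/\epsilon_n)^p<\infty$ for large $p$. Corollary 2.5(ii) with $\rho_n=\epsilon_n$ gives the assertion. ∎
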